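# On the Optimal Mistake Bound for Learning Decision Lists with Threshold Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Nevo and El-Yaniv (2002) showed that Multi-Layered Winnow learns decision lists with $D$ layers and $r$ relevant variables out of $n$ with $O(r^D\log n)$ mistakes, for fixed $D$. We determine how far this bound can be improved by deterministic learners, with any update rule and running time, whose hypotheses are decision trees of linear threshold tests with at most $\exp(n^{1-\delta})$ leaves. For fixed $\delta>0$ and $n$ at least polynomial in $W$, the optimal bound is $\Theta(W\log n)$, where $W$ is the continuant of the layer sizes. For equal layers, $(r/D)^D\le W\le(1+r/D)^D$. A new algorithm attains this bound with $O(Dn)$ operations per trial. For fixed $k$ and $D$ and large $n$, we also show that the $O(r^{kD}\log n)$ bound for $k$-decision lists is optimal among deterministic learners whose hypotheses are Boolean functions of $n^{c}$ constant-degree polynomial threshold functions, for a small constant $c>0$.

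## 1. Introduction

A decision list with $r$ relevant variables out of $n$ can be learned with $O(r\log n)$ mistakes if computation is free. The known efficient algorithms pay much more for a logarithmic dependence on $n$. For lists with a fixed number $D$ of layers, the Multi-Layered Winnow algorithm of Nevo and El-Yaniv (2002) makes $O(r^D\log n)$ mistakes, compared with $O(r^{2D}\log n)$ for Balanced Winnow.

That improvement came with a richer hypothesis: a list of $D$ threshold tests in place of a single test. One may hope to lower the exponent again by using more tests or better updates. Nevo and El-Yaniv proposed a hybrid of their algorithm with Rivest's, which did well in their experiments, and asked whether it has a better mistake bound. They also asked whether random updates can help. Their own lower bound, $(r/D)^D$, concerns one update rule and does not grow with $n$.

We prove a lower bound that does not depend on the update rule, and we match it with an algorithm. Let the layers have sizes $r_1,\dots,r_D$. Let $W$ be their *continuant*, the numerator of the continued fraction $r_1+1/(r_2+\cdots+1/r_D)$. Our results are the following.

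- Let $W\ge4$ and $n\ge W^{10/\delta}$. Every deterministic learner whose hypotheses are trees of linear threshold tests with at most $\exp(n^{1-\delta})$ leaves can be forced to make $\frac{\delta}{8}W\ln n$ mistakes (Corollary 12). This covers Multi-Layered Winnow, the hybrid, and any learner that predicts with a threshold or ReLU network of $n^{1-\delta}$ units. The size limit is nearly the best possible, since $O(n)$ threshold units allow $O(r\log n)$ mistakes.
- A new update rule for Multi-Layered Winnow makes $O(W\log n)$ mistakes when the layer sizes are known, and $O((2r/D)^D\log n)$ mistakes when only $D$ is known (Theorem 11). The hidden constants are absolute.
- Fix $k$, $d$ and $D$, and let $n$ be at least a suitable power of $r$. Deterministic learning of $k$-decision lists with $D$ layers requires $\Omega(r^{kD}\log n)$ mistakes if each hypothesis is a Boolean function of $n^{c}$ polynomial threshold functions of degree $d$, where $c=c(k,d)>0$ (Theorem 17). For $d\ge k$ this matches the bound of Nevo and El-Yaniv.

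Up to a factor logarithmic in the coefficient of $\log n$, the lower bounds also hold for randomized learners, provided that the adversary sees the current hypothesis. They use no complexity assumption. They do restrict the form of the hypothesis, so they do not decide whether decision lists are attribute efficiently learnable.

The adversary hides the target among many disjoint copies of one list. To make fast progress, a hypothesis must follow the copies whenever almost all of them agree. We show that threshold hypotheses cannot do this, by constructing two distributions that have the same low-order moments and almost always have opposite labels.

Section 2 gives definitions and Section 3 reviews earlier work. Section 4 proves the tight bound for linear tests. Section 5 treats $k$-decision lists and polynomial tests, with one proof deferred to Appendix A.

## 2. Preliminaries

We describe the learning model, the target classes and the hypotheses, and then quote two inequalities.

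### 2.1 The Mistake Bound Model

We use the model of Littlestone (1988). Before each trial the learner holds a hypothesis $h:\{0,1\}^n\to\{0,1\}$. The adversary presents an instance $x$, the learner predicts $h(x)$, and the value of the target on $x$ is revealed. The *mistake bound* of a learner on a class is the largest number of wrong predictions over all targets in the class and all sequences of instances. Learners are deterministic unless we say otherwise. Our lower bounds place no limit on their time or memory. Throughout, $n\ge2$.

### 2.2 Decision Lists

A *profile* is a vector $\vec r=(r_1,\dots,r_D)$ of positive integers, and we write $r=\sum_i r_i$. A decision list with this profile is given by disjoint sets of variables $R_1,\dots,R_D$, called *layers*, with $|R_i|=r_i$. The *dominant layer* of an instance is the least $i$ such that some variable of $R_i$ equals 1, or $D+1$ if there is no such $i$. If the dominant layer is $i$, the list outputs
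$$o_i=(D-i+1)\bmod 2 .$$
We denote the class of these lists over $n$ variables by $DL_n(\vec r)$. In a *monotone $k$-decision list*, each layer is instead a set of conjunctions of at most $k$ variables.

**Definition 1** *The **continuant** $W=W(\vec r)$ is the sum of all products obtained from $r_1r_2\cdots r_D$ by deleting any number of disjoint pairs of adjacent factors.*

**Example 1** *The list in the experiments of Nevo and El-Yaniv has profile $(1,2,3,4)$. Its continuant is $24+12+4+2+1=43$, whereas $r^D=10^4$. The continuant of $(1,\dots,1)$ is a Fibonacci number.*

The continuant can be computed from either end. Splitting on whether the last factor is deleted gives $W=V_D$, where
$$V_{-1}=0,\qquad V_0=1,\qquad V_j=r_jV_{j-1}+V_{j-2}.\tag{1}$$
Induction on (1) shows that
$$r\le W\qquad\text{and}\qquad \prod_i r_i\le W\le\prod_i(r_i+1)\le(1+r/D)^D .$$

Splitting on the first factor gives $W=W_0$, where $W_D=1$, $W_{D-1}=r_D$, and $W_i=r_{i+1}W_{i+1}+W_{i+2}$ for $i\le D-2$. Put $r_{D+1}=W_{D+1}=1$ and
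$$J(i)=\{j:\ i<j\le D+1,\ j-i\text{ is odd}\}.$$
Unrolling the recurrence, and using $W_{i+1}\ge W_{i+2}$, we get
$$W_i=\sum_{j\in J(i)}r_jW_j\quad(0\le i\le D),\qquad W_i\ge2W_{i+2}\quad(0\le i\le D-2).\tag{2}$$

### 2.3 Threshold Hypotheses

A *degree-$d$ test* is a condition $p(x)\ge0$, where $p$ is a real polynomial of degree at most $d$. Its coefficients are unrestricted.

**Definition 2** *A **threshold tree** is a binary decision tree with degree-1 tests at its internal nodes and constants at its leaves. Its **size** is the number of leaves.*

Balanced Winnow predicts with a threshold tree of size 2. Multi-Layered Winnow, Rivest's algorithm and their hybrid, as given by Nevo and El-Yaniv, predict with threshold trees of size $D+1$.

Any Boolean function of $s$ linear tests has a threshold tree of size $2^s$. So does any feed-forward network of $s$ threshold or ReLU units whose output unit is a threshold. To see this, test the units in topological order. Given the earlier outcomes, the input to the next unit is an affine function of $x$.

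### 2.4 Two Inequalities

*Bounded differences* (McDiarmid, 1989). If $f$ is a function of $N$ independent variables, and changing one variable changes $f$ by at most 1, then $\Pr[f\le \mathbb Ef-t]\le e^{-2t^2/N}$ for all $t\ge0$.

*Anti-concentration* (Carbery and Wright, 2001). There is an absolute constant $C$ with the following property. If $p$ is a polynomial of degree at most $d$ in independent standard Gaussians and $\mathbb Ep^2=1$, then $\Pr[|p|\le\theta]\le Cd\,\theta^{1/d}$ for all $\theta>0$.

## 3. Related Results

We review the known upper bounds, the lower bound techniques on which we build, and what is possible with larger hypotheses.

### 3.1 Algorithms

The online version of the algorithm of Rivest (1987) makes $O(Dn)$ mistakes. A lower bound of order $W\log n$ therefore needs $n$ to be large in terms of $W$. Balanced Winnow makes $O((2r/D)^{2D}\log n)$ mistakes (Valiant, 1999). With the dependence on $D$ made explicit, the bound of Nevo and El-Yaniv (2002) is $O(D^2r^D\log n)$. Theorem 11 improves on both of these bounds. Running Multi-Layered Winnow on all conjunctions of $k$ literals learns $k$-decision lists with $O(r^{kD}\log n)$ mistakes, for fixed $k$ and $D$. Its hypothesis is then a list of degree-$k$ tests.

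Klivans and Servedio (2006) run Winnow on all monomials of degree at most $d$. For $d\le r^{1/3}$ they learn any list of length $r$ with $2^{\tilde O(r/d^2)}\log n$ mistakes, in time $n^{O(d)}$ per trial. Servedio, Tan and Thaler (2012) improve the tradeoff for larger $d$.

### 3.2 Lower Bounds for Threshold Representations

Beigel (1994) proved that some decision lists of length $r$ need integer weight $2^{\Omega(r/d^2)}$ when written as a single degree-$d$ test. Servedio, Tan and Thaler (2012) gave a stronger bound for large $d$. Such results limit the guarantee that follows from the standard analysis of Winnow. They are not mistake lower bounds for other learners. Our Lemma 15 uses the telescoping method by which Thaler (2016) constructed dual witnesses for bounds of this kind.

Gröger and Turán (1991) and Turán and Vatan (1997) proved lower bounds for trees and lists of linear tests by finding large monochromatic rectangles. Chattopadhyay et al. (2019) extended the argument to product measures and combined it with isoperimetry. Lemma 8 is a version of their argument for products of many factors.

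Bouland et al. (2017) showed that composing a function with a gapped majority turns approximate degree lower bounds into lower bounds for a single polynomial test. This is the closest precedent for our hard instances. We need the same effect against many tests at once, and with the gap determined up to a constant factor.

### 3.3 Computationally Unbounded Learning

Our adversary uses the approximate fingerprints of Angluin (1990). Hanneke, Livni and Moran (2021) give general bounds for learning with a restricted hypothesis class, in terms of the Littlestone dimension and the dual Helly number. They also show that sparse majority votes are nearly optimal hypotheses. The following standard sampling argument (see also Bshouty et al., 1996) shows where our lower bounds must stop.

**Observation 3** *The class $DL_n(\vec r)$ can be learned with $O(r\log n)$ mistakes using majority votes of $13n$ linear tests, and hence using threshold trees of size $2^{13n}$.*

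**Proof** Every decision list is a linear test. Draw $13n$ lists independently and uniformly from those consistent with the past trials. Suppose that at least two thirds of the consistent lists take the value $b$ on $x$. The probability that at most half of the sample does so is at most $e^{-13n/18}<2^{-n}$. Hence some sample follows every two-thirds majority, and we predict with its vote. Each mistake removes at least a third of the consistent lists, of which there are initially at most $n^r$. ∎

## 4. A Tight Bound for Threshold Trees

We first describe an adversary that works for any class of hypotheses. We then apply it to threshold trees and give a matching algorithm.

### 4.1 The Adversary

Fix $F:\{0,1\}^r\to\{0,1\}$. Arrange the variables in a matrix with $\lfloor n/r\rfloor$ rows and $r$ columns, and set any remaining variables to 0. The *copies of $F$* are the functions that apply $F$ to one row. Let $\mathcal H$ be a family of hypotheses that is closed under fixing and renaming variables.

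**Definition 4** *We say that $F$ has **$(\gamma,N^*)$-fingerprints** for $\mathcal H$ if the following holds. For every $N\ge N^*$ and every $h\in\mathcal H$ defined on $N\times r$ matrices, there is a matrix $x$ in which at most $\gamma N$ rows $z$ satisfy $F(z)=h(x)$.*

> **The adversary**
>
> Declare all rows alive. While at least $N^*$ rows are alive:
>
> 1. Restrict the current hypothesis by setting the dead rows to 0.
> 2. Present the instance that Definition 4 provides for this restriction.
> 3. Once the label is announced, declare dead every row on which $F$ differs from it.

*Figure 1: The choice of instances in Lemma 5.*

**Lemma 5** *Suppose that $F$ has $(\gamma,N^*)$-fingerprints for $\mathcal H$, where $0<\gamma\le1/2$ and $N^*\ge1$. Let $n\ge r$ and $L=\ln\frac{n}{2rN^*}$.*

1. *Every deterministic learner with hypotheses in $\mathcal H$ can be forced to make at least $L/(2\gamma)$ mistakes on some copy of $F$.*
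2. *Suppose that the learner is randomized, and that the adversary sees each hypothesis before choosing the instance. Then for some copy of $F$, fixed in advance, the adversary can force at least $L/(2\gamma\ln(e/\gamma))$ mistakes in expectation.*

**Proof** We use the strategy of Figure 1. Initially at least $n/(2r)$ rows are alive.

For Part 1, always announce the label opposite to the prediction. Every trial is then a mistake. Each trial leaves alive at least a fraction $1-\gamma\ge e^{-2\gamma}$ of the living rows. Hence there are at least $L/(2\gamma)$ trials, and some row survives all of them. The copy of $F$ on that row agrees with every label. Since the learner is deterministic, this copy could have been fixed as the target at the start.

For Part 2, choose the target row uniformly at random and announce the true labels. Given the history, the target is uniform among the living rows. Suppose that in some trial a fraction $p\le\gamma$ of these rows agree with the prediction. The learner then errs with probability $1-p\ge1/2$. The logarithm of the number of living rows drops, in expectation, by
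$$p\ln\frac1p+(1-p)\ln\frac1{1-p}\le\gamma\ln\frac e\gamma .$$
The loop ends only after a total drop of at least $L$. So the expected number of trials is at least $L/(\gamma\ln(e/\gamma))$, and the expected number of mistakes is at least half of that. Some target attains the average. ∎

### 4.2 A Mistake Lower Bound

**Definition 6** *A **$(\kappa,\varepsilon)$-pair** for $F$ consists of distributions $\mu_0,\mu_1$ on $\{0,1\}^r$ such that $\mathbb E_{\mu_0}p=\mathbb E_{\mu_1}p$ for every polynomial $p$ of degree at most $\kappa$, and $\Pr_{\mu_b}[F\ne b]\le\varepsilon$ for $b=0,1$.*

**Lemma 7** *A decision list $F$ with profile $\vec r$ has a $(1,1/W)$-pair.*

**Proof** We define distributions $P_0,\dots,P_{D+1}$, in which all variables not mentioned are 0.

- For $1\le i\le D$, the distribution $P_i$ sets one uniformly chosen variable of layer $i$, and all variables of layers $i+1,i+3,\dots$.
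- $P_0$ sets all variables of layers $1,3,\dots$.
- $P_{D+1}$ sets no variable.

For $i\ge1$ we have $F=o_i$ on the support of $P_i$. Put $o_0=1-o_1$. With $V_j$ as in (1), define the nonnegative numbers
$$a_0=1,\qquad a_j=r_jV_{j-1}=V_j-V_{j-2}\quad(1\le j\le D),\qquad a_{D+1}=V_D-V_{D-1}.$$
By telescoping, $a_j+a_{j-2}+\cdots=V_j$ for $0\le j\le D$. Let
$$\mu_b=\frac1W\sum_{0\le i\le D+1,\ o_i=b}a_iP_i .$$
The total mass of $\mu_1$ is $V_D/W=1$, and that of $\mu_0$ is $(a_{D+1}+V_{D-1})/W=1$. The only component with the wrong label is $P_0$, whose mass is $1/W$.

It remains to compare the means. Take a variable of layer $j$. Under $\mu_{o_j}$ it is set only by $P_j$, so its mean is $a_j/(r_jW)=V_{j-1}/W$. Under $\mu_{1-o_j}$ it is set exactly by $P_{j-1},P_{j-3},\dots$, so its mean is again $V_{j-1}/W$. ∎

The next lemma views a matrix as an $r$-tuple of columns.

**Lemma 8** *Let $h$ be a threshold tree of size at most $S$ on $N\times r$ matrices, and let $\pi_1,\dots,\pi_r$ be distributions on $\{0,1\}^N$. There are sets $X_v\subseteq\{0,1\}^N$ with $\pi_v(X_v)\ge1/S$ such that $h$ is constant on $X_1\times\cdots\times X_r$.*

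**Proof** We walk down from the root. At a node with $s$ leaves in its subtree, we maintain sets with $\pi_v(X_v)\ge s/S$ such that every matrix in their product reaches the node. At the root we take $X_v=\{0,1\}^N$.

Write the test at the current node as $\sum_vg_v(y_v)\ge\theta$, where $y_v$ is column $v$. Suppose that its true and false subtrees have $s_1$ and $s_0$ leaves. Let $t_v$ be the largest value of $g_v$ on $X_v$ for which
$$\pi_v(X_v\cap\{g_v\ge t_v\})\ge s_1/S .$$
By maximality, $\pi_v(X_v\cap\{g_v>t_v\})<s_1/S$, and hence
$$\pi_v(X_v\cap\{g_v\le t_v\})\ge s_0/S .$$
If $\sum_vt_v\ge\theta$, move to the true child with the sets $X_v\cap\{g_v\ge t_v\}$. Otherwise move to the false child with the sets $X_v\cap\{g_v\le t_v\}$. The invariant is preserved in both cases, and at a leaf it gives the claim. ∎

**Theorem 9** *Let $W=W(\vec r)\ge4$, $S\ge2$ and $n\ge r$. Every deterministic learner for $DL_n(\vec r)$ whose hypotheses are threshold trees of size at most $S$ has mistake bound at least*
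$$\frac W4\,\ln\frac{n}{r^3W^2\ln S}.$$
*For a randomized learner whose hypotheses are visible to the adversary, the same bound divided by $\ln(eW/2)$ holds in expectation.*

**Proof** Let $F$ be a list with profile $\vec r$, and put $N^*=\frac12r^2W^2\ln S$. By Lemma 5 it suffices to show that $F$ has $(2/W,N^*)$-fingerprints. Let $N\ge N^*$, and let $h$ be a threshold tree of size at most $S$ on $N\times r$ matrices.

Take $\mu_0,\mu_1$ from Lemma 7. If the rows are drawn independently from $\mu_b$, then column $v$ has a product distribution $\pi_v$. Since the means agree, *$\pi_v$ does not depend on $b$*. Apply Lemma 8 to these distributions, and let $b$ be the value of $h$ on $X_1\times\cdots\times X_r$.

Let $\Delta_v$ be the expected Hamming distance from a $\pi_v$-random column to $X_v$. This distance is zero with probability at least $1/S$. The bounded differences inequality gives $1/S\le e^{-2\Delta_v^2/N}$, so
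$$\Delta_v\le\sqrt{\tfrac12N\ln S}\le\frac{N}{rW}.$$

Now draw the rows independently from $\mu_{1-b}$. The expected number of rows with $F=b$ is at most $N/W$. Replace each column by a nearest point of its set $X_v$, and call the resulting matrix $x$. The expected number of rows that change is at most $\sum_v\Delta_v\le N/W$. We always have $h(x)=b$, and for some outcome at most $2N/W$ rows of $x$ have $F=b$. ∎

### 4.3 A Matching Algorithm

After a mistake, Multi-Layered Winnow demotes the layer that made the prediction and promotes the layer just before it. The algorithm of Figure 2 keeps the same hypothesis. It promotes *every* earlier layer with the correct output, and it gives each layer its own learning rate.

Let $q=0.9$. The algorithm takes positive parameters $\beta_{ij}$, for $1\le i\le D$ and $j\in J(i)$, that satisfy
$$\sum_{j\in J(i)}\beta_{ij}\le1,\qquad \beta_{i,i+2t+1}\le2^{-t}.\tag{3}$$
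Put $\rho_{ij}=q^{2i-j}\beta_{ij}$. Since $2q^2\ge1$, we have $\rho_{ij}\le q^{i-1}\le1$.

> **Graded Winnow** $(D,\beta)$
>
> Start with $w_{i,v}=1$ for $1\le i\le D$ and $1\le v\le n$. On each instance $x$:
>
> 1. Let $j$ be the least index with $\sum_vw_{j,v}x_v\ge n$, or $D+1$ if there is none. Predict $o_j$.
> 2. If the prediction is wrong, then for every $v$ with $x_v=1$:
>    - if $j\le D$, multiply $w_{j,v}$ by $\exp(-q^j)$ (*demotion*);
>    - for every $i\ge1$ with $j\in J(i)$, multiply $w_{i,v}$ by $\exp(\rho_{ij})$ (*promotion*).

*Figure 2: Graded Winnow.*

As in the analyses of Littlestone and of Nevo and El-Yaniv, we track both the relevant weights and the total weight.

**Lemma 10** *Let the target lie in $DL_n(\vec r)$. Suppose that $u_1,\dots,u_D\ge1$ and $u_{D+1}=1$ satisfy $u_i\beta_{ij}\ge r_ju_j$ for all $1\le i\le D$ and $j\in J(i)$. Then Graded Winnow makes $O(U\log n)$ mistakes, where $U=\sum_{i=1}^Dq^{-2i}r_iu_i$.*

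**Proof** Consider any finite sequence of trials. Let $M_j$ be the number of mistakes in which Step 1 selects $j$, and put $\hat M_j=q^{-j}M_j$. A layer is promoted only when its weighted sum is below $n$, so all weights stay below $en$.

*The relevant weights.* Let
$$\Phi=\sum_{i=1}^Dq^{-2i}u_i\sum_{v\in R_i}\ln w_{i,v}.$$
Initially $\Phi=0$, and at all times $\Phi\le U\ln(en)$. Promotions never decrease $\Phi$. Consider a mistake with selected index $j$ and dominant layer $\ell$. The difference $j-\ell$ is odd.

**Case 1: $\ell>j$.** No variable of $R_j$ is set, so the demotion does not change $\Phi$.

**Case 2: $\ell<j$.** Here $j\in J(\ell)$ and some variable of $R_\ell$ is set. The promotion of layer $\ell$ increases $\Phi$ by at least
$$q^{-2\ell}u_\ell\rho_{\ell j}=q^{-j}u_\ell\beta_{\ell j}\ge q^{-j}r_ju_j .$$
If $j\le D$, the demotion decreases $\Phi$ by at most $q^{-2j}u_jr_jq^j$, which is the same amount. If $j=D+1$, there is no demotion.

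Thus $\Phi$ never decreases, and each mistake with $j=D+1$ increases it by at least $q^{-(D+1)}$. It follows that $\hat M_{D+1}\le U\ln(en)$.

*The total weight.* The total weight of layer $i$ starts at $n$ and stays positive. A demotion removes at least $n(1-e^{-q^i})\ge nq^ie^{-q^i}$. A promotion caused by index $j$ adds at most $n(e^{\rho_{ij}}-1)\le n\rho_{ij}e^{q^{i-1}}$. Therefore
$$q^ie^{-q^i}M_i\le1+e^{q^{i-1}}\sum_{j\in J(i)}q^{2i-j}\beta_{ij}M_j .$$
Dividing by $q^{2i}$ and using (3), we obtain
$$\hat M_i\le e^{2q^{i-1}}\Big(q^{-2i}+\max_{j>i}\hat M_j\Big).$$
Apply this for $i=D,\dots,1$. Since $\sum_{i\ge1}2q^{i-1}=20$,
$$\max_j\hat M_j\le e^{20}\Big(\hat M_{D+1}+\sum_{i=1}^Dq^{-2i}\Big)\le e^{20}\,U\,(\ln(en)+1).$$
The total number of mistakes is $\sum_jq^j\hat M_j\le9\max_j\hat M_j$. ∎

**Theorem 11** *Graded Winnow uses $O(Dn)$ arithmetic operations per trial and predicts with threshold trees of size $D+1$. On $DL_n(\vec r)$ it has the following mistake bounds, with absolute constants:*

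1. *$O(W\log n)$, for $\beta_{ij}=r_jW_j/W_i$;*
2. *$O((2r/D)^D\log n)$, for $\beta_{i,i+2t+1}=2^{-t-1}$, a choice that depends only on $D$.*

**Proof** The statements about time and size follow from Figure 2.

For Part 1, equation (2) gives $\sum_j\beta_{ij}=1$. It also gives $r_jW_j\le W_{j-1}\le2^{-t}W_i$ for $j=i+2t+1$. Hence (3) holds, and Lemma 10 applies with $u_i=W_i$. Since $r_iW_i\le W_{i-1}\le2^{-\lfloor(i-1)/2\rfloor}W$ and $2q^4>1$, we get $U=O(W)$.

For Part 2, condition (3) is immediate. Take $u_i=\prod_{l=i+1}^{D+1}2r_l$. For $j=i+2t+1$ we have $u_i\ge2^{2t+1}r_ju_j$, so $u_i\beta_{ij}\ge r_ju_j$. Moreover $r_iu_i\le2^{D+1-i}\prod_lr_l$, and $2q^2>1$. Thus $U=O(2^D\prod_lr_l)=O((2r/D)^D)$. ∎

**Corollary 12** *Let $0<\delta<1$, $W=W(\vec r)\ge4$, $n\ge W^{10/\delta}$ and $D+1\le S\le\exp(n^{1-\delta})$. Among deterministic learners that use threshold trees of size at most $S$, the optimal mistake bound for $DL_n(\vec r)$ lies between $\frac\delta8W\ln n$ and $C\,W\ln n$, where $C$ is an absolute constant.*

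**Proof** Since $r\le W$, we have $r^3W^2\ln S\le W^5n^{1-\delta}\le n^{1-\delta/2}$. Now apply Theorems 9 and 11. ∎

In particular, for $n$ in this range, the hybrid algorithm of Nevo and El-Yaniv can be forced to make $\Omega((r/D)^D\log n)$ mistakes on lists with equal layers, whatever its learning rate. For fixed $D$, its elimination step does not improve the order of the worst-case bound.

## 5. $k$-Decision Lists and Polynomial Tests

Lemma 8 relies on each test being a sum of functions of single columns. For tests of higher degree we use the following theorem instead. It allows fewer tests, and it needs more matching moments.

**Theorem 13** *There is an absolute constant $C_1$ such that the following holds for all $d,K\ge1$ and $0<\varepsilon\le1/20$. If $F:\{0,1\}^r\to\{0,1\}$ has a $(2d,\varepsilon)$-pair, then $F$ has $(10\varepsilon,N^*)$-fingerprints for Boolean functions of $K$ degree-$d$ tests, where*
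$$N^*=\big(K(r+1)^d/\varepsilon\big)^{C_1d}.$$

**Proof** The proof is given in Appendix A. ∎

We build the required pairs one layer at a time.

**Definition 14** *A **$(\kappa,\sigma)$-triple** for a Boolean function $G$ consists of distributions $A$ and $B$ on $G^{-1}(1)$ and a distribution $Z$ on $G^{-1}(0)$, such that the signed measure $(1+\sigma)A-Z-\sigma B$ annihilates all polynomials of degree at most $\kappa$.*

A $(\kappa,\sigma)$-triple gives a $(\kappa,\sigma')$-triple for every $\sigma'\ge\sigma$: add $(\sigma'-\sigma)B$ to both $(1+\sigma)A$ and $\sigma B$.

Let $G^{[D]}$ be the following function of $D$ disjoint blocks of variables. It outputs $o_i$ for the first block $i$ on which $G=1$, and it outputs 0 if there is no such block.

**Lemma 15** *If $G$ has a $(\kappa,\sigma)$-triple with $\sigma>0$, then $G^{[D]}$ has a $(\kappa,\sigma^D)$-pair.*

**Proof** Define the product distributions
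$$A_i=Z^{\otimes(i-1)}\otimes A\otimes B^{\otimes(D-i)},\qquad E_i=Z^{\otimes i}\otimes B^{\otimes(D-i)}.$$
The measure $(1+\sigma)A_i-E_i-\sigma E_{i-1}$ annihilates polynomials of degree at most $\kappa$, as we see by integrating over block $i$ first. Multiply it by $(-\sigma)^{D-i}$ and sum over $1\le i\le D$. The sum telescopes to
$$(1+\sigma)\sum_{i=1}^D(-\sigma)^{D-i}A_i\;-\;E_D\;+\;(-\sigma)^DE_0 .$$
The label on $A_i$ is 1 exactly when $D-i$ is even, and the label on $E_D$ is 0. So, apart from $E_0$, terms with positive coefficients have label 1 and terms with negative coefficients have label 0.

The positive and negative terms have the same total mass, because constants are annihilated. This mass is at least 1, because of $E_D$. Normalizing the positive terms gives $\mu_1$, and normalizing the negative terms gives $\mu_0$. ∎

Let $G_{k,m}$ be the function of $k$ groups of $m$ variables that equals 1 when every group contains a 1. It is a disjunction of $m^k$ conjunctions of $k$ variables. Hence $G_{k,m}^{[D]}$ is a monotone $k$-decision list with $D$ layers and $kDm$ relevant variables.

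**Lemma 16** *Let $k,\kappa\ge1$.*

1. *There is $C_0=C_0(k,\kappa)\ge1$ such that $G_{k,m}$ has a $(\kappa,C_0m^{-k})$-triple for all $m\ge\max(4k^2,\kappa+1)$.*
2. *For $m=160\kappa^2$, the function $G_{1,m}$ has a $(\kappa,1/20)$-triple.*

**Proof** For $s\in\{0,\dots,m\}^k$, let $[s]$ be the uniform distribution on inputs with $s_a$ ones in group $a$. The mean of a multilinear monomial under $[s]$ is a constant times a product of falling factorials of the $s_a$. So if $p$ has degree at most $\kappa$, then $P(s)=\mathbb E_{[s]}p$ is a polynomial in $s$ of degree at most $\kappa$.

For Part 1 we start from the curve of Minsky and Papert (1969),
$$s(t)=\big((t-1)^2,(t-3)^2,\dots,(t-2k+1)^2\big),\qquad t=0,\dots,2k .$$
On $[s(t)]$, the function $G_{k,m}$ is 1 for even $t$ and 0 for odd $t$. Put $\varphi_t=(-1)^t2^{1-2k}\binom{2k}t$. The even coefficients sum to 1 and the odd ones sum to $-1$. If a polynomial $Q$ has total degree less than $k$, then $Q(s(t))$ has degree less than $2k$ in $t$, and so
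$$\sum_t\varphi_tQ(s(t))=0.\tag{4}$$

We correct the higher moments with a small mass at distant points. Let $g=\lfloor m/(\kappa+1)\rfloor$, and let $\ell_a$ be the product Lagrange basis for the grid $a\in\{1,\dots,\kappa+1\}^k$. Then $P(s)=\sum_a\ell_a(s/g)P(ga)$. Therefore the signed measure
$$\sum_t\varphi_t[s(t)]-\sum_ac_a[ga],\qquad\text{where } c_a=\sum_t\varphi_t\,\ell_a(s(t)/g),$$
annihilates all polynomials of degree at most $\kappa$.

By (4), only the monomials of $\ell_a$ of total degree at least $k$ contribute to $c_a$. Their coefficients and the points $s(t)$ do not depend on $m$. Hence $\sum_a|c_a|\le C_0m^{-k}$ for a suitable $C_0$. Also, $G_{k,m}=1$ on every $[ga]$. Let the terms with odd $t$ form $-Z$, let the terms with $c_a>0$ form $-\sigma B$, and let the other terms form $(1+\sigma)A$. The masses are as stated because constants are annihilated, and $\sigma\le C_0m^{-k}$.

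For Part 2, put $g=160$ and interpolate at the nodes $gj^2$, $0\le j\le\kappa$. This gives $P(1)=\sum_jc_jP(gj^2)$, where
$$c_0=\prod_{j=1}^\kappa\Big(1-\frac1{gj^2}\Big)\ge\frac12$$
and, for $j\ge1$,
$$|c_j|\le\frac1{gj^2}\prod_{1\le i\le\kappa,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{gj^2}\cdot\frac{2(\kappa!)^2}{(\kappa-j)!\,(\kappa+j)!}\le\frac2{gj^2}.$$
Divide the measure $[1]-\sum_jc_j[gj^2]$ by $c_0$ and split it in the same way, with $Z=[0]$. We obtain a triple with $\sigma\le8/g=1/20$. ∎

**Theorem 17** *For all $k,d\ge1$ there is $C=C(k,d)$ such that the following holds. Let $D,K\ge1$, $m\ge C$, $r=kDm$ and $n\ge r$. Every deterministic learner whose hypotheses are Boolean functions of $K$ degree-$d$ tests can be forced to make at least*
$$\Big(\frac mC\Big)^{kD}\ln\frac n{(Km^D)^C}$$
*mistakes on some monotone $k$-decision list with $D$ layers and $r$ relevant variables. For fixed $k,d,D$ this is $\Omega(r^{kD}\log n)$, provided that $K\le n^{1/(4C)}$ and $n\ge r^{4CD}$.*

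**Proof** Let $\sigma=C_0(k,2d)\,m^{-k}$, which is at most $1/20$ if $C$ is large enough. By Lemmas 15 and 16, the list $G_{k,m}^{[D]}$ has a $(2d,\varepsilon)$-pair with $\varepsilon=\sigma^D$. Theorem 13 and Lemma 5 give at least $\frac1{20\varepsilon}\ln\frac n{2rN^*}$ mistakes.

For large enough $C$ we have $1/(20\varepsilon)\ge(m/C)^{kD}$. We also have $r\le m^{2D}$ and $1/\varepsilon\le m^{kD}$, so that $2rN^*\le(Km^D)^C$. ∎

The second part of Lemma 16 allows the degree to grow.

**Corollary 18** *There are absolute constants $c,C>0$ such that the following holds. Let $r\ge640d^2$ and $\ln n\ge C(r/d+d^2\ln r)$. Every deterministic learner whose hypotheses are Boolean functions of at most $n^{c/d}$ degree-$d$ tests can be forced to make $\Omega(2^{cr/d^2}\log n)$ mistakes on some decision list of length at most $r$.*

**Proof** Take $m=640d^2$, $D=\lfloor r/m\rfloor$ and $\varepsilon=20^{-D}$. By Lemmas 15 and 16, the list $G_{1,m}^{[D]}$ has a $(2d,\varepsilon)$-pair. For suitable $c$ and $C$, the number $N^*$ of Theorem 13 satisfies $2rN^*\le\sqrt n$. Lemma 5 then gives at least $\frac12\,20^{D-1}\ln n$ mistakes. ∎

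Thus, for $d\le r^{1/3}$ and large $n$, the mistake bound of Klivans and Servedio is optimal among these learners, up to logarithmic factors in the exponent.

## 6. Concluding Remarks and Open Problems

For deterministic learners that predict with threshold trees of size at most $\exp(n^{1-\delta})$, and for large $n$, the optimal mistake bound for layered decision lists is $\Theta(W\log n)$. A list of $D$ tests already attains it. The bound of Multi-Layered Winnow can therefore be improved in its dependence on $D$, but within this family of learners the exponent of $r$ cannot be lowered. Several questions remain.

- *Can an efficient learner make use of $\Theta(n)$ threshold units?* Observation 3 shows that this many units suffice when computation is free. Our hard class has only $\lfloor n/r\rfloor$ members, so it gives no evidence of computational hardness.
- *Can hidden randomness help an efficient learner?* If the adversary does not see the hypothesis, then predicting with a random consistent list gives $O(r\log n)$ expected mistakes (see Maass, 1991). The visibility assumption in Theorem 9 is therefore necessary.
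- *How many polynomial tests are needed to beat the bound?* For linear tests, and $n$ superpolynomial in $W$, the transition occurs at $n^{1-o(1)}$ tests. For constant degree $d\ge2$, our results place it only between $n^c$ and $O(n)$.

## Appendix A.

This appendix proves Theorem 13. We first fix a few rows so that no remaining row has a large influence on any test. We then show that the hypothesis cannot distinguish $\mu_0$ from $\mu_1$ on the remaining rows.

This plan is standard. Regularity lemmas were proved for one polynomial by Diakonikolas et al. (2010), and for several by De, Diakonikolas and Servedio (2014). Lemma 21 is an instance of the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). Lemma 19 follows the usual proof of Bonami's lemma (O'Donnell, 2014). We give proofs because we need general row distributions and bounds polynomial in $K$.

**Preparing the pair.** Apply Carathéodory's theorem to the vector consisting of $F$ and the nonconstant multilinear monomials of degree at most $2d$. It lets us assume that each $\mu_b$ is supported on at most $(r+1)^{2d}+1$ points. Let $\Omega$ be the union of the two supports, and replace $\mu_b$ by $(1-\varepsilon)\mu_b+\varepsilon\,\mathrm{Unif}(\Omega)$. We now have a $(2d,2\varepsilon)$-pair in which every point of $\Omega$ has probability at least
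$$\lambda=\frac{\varepsilon}{4(r+1)^{2d}}$$
under both distributions.

The two distributions induce the same inner product on the restrictions to $\Omega$ of polynomials of degree at most $d$. Let $1,\chi_1,\dots,\chi_L$ be an orthonormal basis of this space, and represent a row $z$ by $\xi=(\chi_1(z),\dots,\chi_L(z))$.

Call a random vector $\xi\in\mathbb R^L$ *admissible* if it has mean zero, identity covariance, and $\mathbb E|\xi|^4\le\lambda^{-2}$. The vector of a row drawn from either $\mu_b$ is admissible, because Bessel's inequality for the indicator of $z$ gives $|\xi|^2\le1/\lambda$. A standard Gaussian vector is also admissible, because $L(L+2)\le|\Omega|^2\le\lambda^{-2}$.

A *form of order $d$* is an expression
$$p=\sum_a\hat p(a)\prod_{j=1}^N\xi_{j,a_j},\qquad \xi_{j,0}=1,$$
where $a$ ranges over the vectors in $\{0,\dots,L\}^N$ with at most $d$ nonzero entries. On $\Omega^N$, every polynomial of degree at most $d$ in the matrix entries is such a form. Fixing a row of a form gives another form of order $d$. Put
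$$\|p\|^2=\sum_a\hat p(a)^2,\qquad \mathrm{Inf}_j(p)=\sum_{a:\,a_j\ne0}\hat p(a)^2,\qquad I(p)=\sum_j\mathrm{Inf}_j(p)\le d\|p\|^2 .$$
For independent admissible vectors, $\mathbb Ep^2=\|p\|^2$. We call $p$ *$\tau$-regular* if $\mathrm{Inf}_j(p)\le\tau\|p\|^2$ for all $j$. Finally, let $\Lambda=4/\lambda$ and $H=\Lambda^d$.

**Lemma 19** *For independent admissible vectors and every form $p$ of order $d$, we have $\mathbb Ep^4\le\Lambda^{2d}\|p\|^4$.*

**Proof** We use induction on $N$, for all orders at once. The cases $N=0$ and $d=0$ are trivial. Write $p=f+y$ with $y=\xi_N\cdot g$. Here $f$ has order $d$, the entries of $g$ have order $d-1$, and neither depends on $\xi_N$. Put $\|g\|^2=\sum_a\|g_a\|^2$. The triangle inequality and the induction hypothesis give $(\mathbb E|g|^4)^{1/2}\le\Lambda^{d-1}\|g\|^2$.

We have $\mathbb Ef^3y=0$ and $4fy^3\le2f^2y^2+2y^4$. Using Cauchy–Schwarz in the second step,
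$$\begin{aligned}\mathbb Ep^4&\le \mathbb Ef^4+8\,\mathbb Ef^2|g|^2+3\lambda^{-2}\,\mathbb E|g|^4\\&\le\Lambda^{2d}\|f\|^4+8\Lambda^{2d-1}\|f\|^2\|g\|^2+3\lambda^{-2}\Lambda^{2d-2}\|g\|^4\\&\le\Lambda^{2d}\big(\|f\|^2+\|g\|^2\big)^2 .\end{aligned}$$
Since $\|p\|^2=\|f\|^2+\|g\|^2$, the claim follows. ∎

**Lemma 20** *Let $p_1,\dots,p_K$ be forms of order $d$, let $\tau>0$, and put $T=\lceil16dH^2/\tau\rceil$. One can fix at most $8KH^2T$ rows to values in $\Omega$ so that all the restricted forms are $\tau$-regular.*

**Proof** Draw all rows independently from $\mu_0$ and reveal them one at a time, as follows. While some restricted form is not $\tau$-regular, take the first such form, reveal the first row that violates its regularity, and *charge* the step to that form. It suffices to show that each form receives at most $8H^2T$ charges in expectation.

Fix one form and condition on any history of the process. Let $p$ be its current restriction, and let $Q$ be the number of charges it will receive from now on. If $p=0$ then $Q=0$, so assume that $p\ne0$. Let $p^{(t)}$ be the restriction after $t$ more steps, and let $Y$ be the value of $p$ on the whole random matrix. Then $\|p^{(t)}\|^2$ is the conditional expectation of $Y^2$ after those $t$ steps.

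By orthonormality, revealing row $j$ preserves the expected influence of every other row. It therefore decreases $I(p^{(t)})$, in expectation, by exactly $\mathrm{Inf}_j(p^{(t)})$. This decrease is always nonnegative. It exceeds $\tau\|p^{(t)}\|^2$ when the step is charged to our form. Whether a step is so charged is determined before the row is revealed. Summing over the steps gives
$$\tau\,\mathbb E[QY^2]\le I(p)\le d\|p\|^2 .$$
By Markov's inequality,
$$\Pr\big[Q\ge T\text{ and }Y^2\ge\|p\|^2/2\big]\le\frac{2d}{\tau T}\le\frac1{8H^2}.$$
On the other hand, Lemma 19 and the Paley–Zygmund inequality give $\Pr[Y^2\ge\|p\|^2/2]\ge1/(4H^2)$. Hence $\Pr[Q<T]\ge1/(8H^2)$.

This holds after every history. The probability that the form receives at least $aT$ charges in total is therefore at most $(1-1/(8H^2))^a$. Summing over $a\ge0$ bounds the expected number of charges by $8H^2T$. ∎

**Lemma 21** *There is an absolute constant $C_2$ such that the following holds for $\tau=(Kd/\lambda)^{-C_2d}$. Let $h$ be a Boolean function of the tests $p_1\ge0,\dots,p_K\ge0$, where the $p_l$ are $\tau$-regular forms of order $d$. Then*
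$$\Big|\Pr_{\mu_0^{\otimes N}}[h=1]-\Pr_{\mu_1^{\otimes N}}[h=1]\Big|\le\frac12 .$$

**Proof** Zero forms give constant tests and can be dropped, so assume that $\|p_l\|=1$ for all $l$. Write $h=\Gamma(p_1,\dots,p_K)$. Fix smooth functions $\phi,\psi:\mathbb R\to[0,1]$ such that $\phi$ is 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, while $\psi$ is 1 on $[-1,1]$ and 0 outside $[-2,2]$.

For $0<\theta<1$, let $\tilde\Gamma(y)$ be the multilinear extension of the Boolean function that combines the tests, evaluated at $(\phi(y_l/\theta))_{l\le K}$. Let $\Delta(y)=\sum_l\psi(y_l/\theta)$. Then
$$\tilde\Gamma-\Delta\le\Gamma\le\tilde\Gamma+\Delta .$$
The partial derivatives of order at most three of the multilinear extension are bounded by 8 on $[0,1]^K$. So all third partial derivatives of $\tilde\Gamma\pm\Delta$ are $O(\theta^{-3})$, with an absolute constant.

Start with rows drawn from $\mu_b$, and replace the vectors $\xi_j$ by standard Gaussian vectors one at a time. At step $j$, write $p_l=f_l+\xi_j\cdot g_l$, where $f_l$ and $g_l$ do not depend on $\xi_j$. Expand $\tilde\Gamma\pm\Delta$ to second order around $(f_l)_l$. The expectation of the Taylor polynomial is unchanged by the replacement, since the first two moments of $\xi_j$ are unchanged. By Lemma 19, both before and after the replacement, the expected remainder is at most
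$$O(\theta^{-3})\,\mathbb E\Big(\sum_l|\xi_j\cdot g_l|\Big)^3\le O(\theta^{-3})\,K^2H^{3/2}\sum_l\mathrm{Inf}_j(p_l)^{3/2}.$$
Summing over $j$, the total change in expectation is $O(\theta^{-3}K^3H^{3/2}d\sqrt\tau)$.

For Gaussian vectors, anti-concentration gives $\mathbb E\Delta=O(Kd\,\theta^{1/d})$. Choose $\theta=(c/(Kd))^d$, with a small absolute constant $c$, so that this is at most $1/8$. For large enough $C_2$, the total change above is also at most $1/8$. Both probabilities in the statement are then within $1/4$ of the Gaussian expectation of $\tilde\Gamma$. ∎

**Proof (of Theorem 13)** Let $h$ be a Boolean function of $K$ degree-$d$ tests on $N\ge N^*$ rows. Take $\tau$ from Lemma 21 and apply Lemma 20. The number of fixed rows is at most
$$8KH^2T\le(Kd/\lambda)^{O(d)}\le\big(K(r+1)^d/\varepsilon\big)^{O(d)},$$
which is at most $\varepsilon N$ if $C_1$ is large enough.

Let $\Pr_b$ denote probability when the free rows are drawn independently from $\mu_b$. Lemma 21 gives $\Pr_0[h=1]+\Pr_1[h=0]\ge1/2$. So there is a value $b$ with $\Pr_{1-b}[h=b]\ge1/4$.

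Under $\Pr_{1-b}$, the expected number of free rows with $F=b$ is at most $2\varepsilon N$. This number exceeds $9\varepsilon N$ with probability at most $2/9<1/4$. Hence there is a matrix $x$ with $h(x)=b$ in which at most $9\varepsilon N$ free rows have $F=b$. Together with the fixed rows, at most $10\varepsilon N$ rows agree with $h(x)$. ∎
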